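# Fractional Cascading with Path Copying

Claude

*Autonomous unpublished manuscript*

## Abstract

Range trees and segment trees answer a query by searching for one key in $O(\log n)$ inner maps. Fractional cascading reduces the cost of these searches from $O(\log^2 n)$ to $O(\log n)$. The augmented-map trees of Sun and Blelloch rely on path copying and do not use it. We ask how much of the saving a path-copying structure can keep, and we determine the answer up to constant factors.

Our model is a pointer machine whose records are never overwritten. Each record has a constant number of pointers and polylogarithmically many bits, and answers must always be correct. For a fixed outer tree or graph and a sufficiently large polylogarithmic update time, the optimal time to find the neighbors of a key in $O(\log n)$ maps is

- $\Theta(\log n\log\log n)$ for the nested maps on a search path of a range tree;
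- $\Theta(\log^{3/2}n)$ for the maps hanging off that path, and for arbitrary maps on a search path of a tree;
- $\Theta(\log^2 n/\log\log n)$ for arbitrary maps along a walk in a bounded-degree graph.

The upper bounds are deterministic and worst-case. The lower bounds hold for expected amortized time and arbitrary encodings. They apply even when the keys are fixed and updates only flip one-bit values, a case in which a structure that may overwrite needs only $O(\log n)$ time.

## 1 Introduction

Searching for the same key in many ordered maps is a basic step in geometric data structures. A range tree or a segment tree has an outer tree whose nodes carry inner maps, and a query locates one $y$-coordinate in $O(\log n)$ of them. Separate searches take $O(\log^2 n)$ time. Fractional cascading [5] links the maps by *bridges*, so that each search after the first takes constant time.

Sun and Blelloch [14] express these structures as two-level augmented maps. Their maps are persistent by *path copying*: an update creates new nodes and leaves all old ones intact. They mention fractional cascading but do not use it, and each of their two-level trees has a $\log^2 n$ term in its query time. Adding the technique is not straightforward. To change an entry by path copying, one must copy every node from which it can be reached, and bridges can make an entry reachable from much of the structure.

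We ask how fast these searches can be made when nothing may be overwritten. In the *iterated search problem*, each node $v$ of a fixed outer tree or graph carries a dynamic ordered map $M_v$. A query gives a key $y$ and a path of $O(\log n)$ nodes. It asks for the two entries next to $y$ in each map on the path. We consider three settings.

1. **Nested maps.** The path descends from the root of a tree, and each map contains the maps of its children, as in a range tree.
2. **Arbitrary maps on a tree.** The path descends from the root and the maps are unrelated, as in a segment tree on horizontal segments.
3. **Arbitrary maps on a graph.** The path is a walk in a bounded-degree graph. This is the general setting of fractional cascading.

Static fractional cascading has the same cost in all three settings. Path copying separates them.

**Theorem 1.** *Let $\log^5 n\le u\le 2^{\sqrt{\log n}}$. Consider always-correct path-copying structures, as defined in Section 3, with update time $u$ and with records of $O(1)$ pointers and at most $u$ bits. The optimal query time for iterated search is*

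- *$\Theta(\log n\log\log n)$ for nested maps,*
- *$\Theta(\log^{3/2}n)$ for arbitrary maps on a tree, and*
- *$\Theta(\log^2n/\log u)$ for arbitrary maps on a graph.*

*The upper bounds are deterministic and worst-case. The lower bounds hold for expected amortized time, with fixed keys and one-bit values.*

| Maps searched | Query (tight) | Update | Space |
|---|---|---|---|
| Range tree, on the path | $\log n\log\log n$ | $\log^2 n$ | $n\log n$ |
| Range tree, hanging off the path | $\log^{3/2}n$ | $\log^{5/2}n$ | $n\log n$ |
| Arbitrary, on a tree | $\log^{3/2}n$ | $\log^{3/2}n$ | $n$ |
| Arbitrary, on a graph | $\log^2n/\log u$ | $u$ | $nu$ |

**Table 1: Costs of iterated search with path copying** – Update and space are upper bounds, and space counts the records of one version. The first three update bounds assume $O(\log n)$-bit integer keys. General ordered keys multiply them by $\log^2 n$.

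With fixed keys, a structure that may overwrite can use static fractional cascading and answer every query in $O(\log n)$ time. The extra factors in Theorem 1 are therefore due entirely to path copying. In the two tree settings, even raising the update time to $2^{\sqrt{\log n}}$ does not reduce them.

A range query uses the maps hanging off its search path. Statically, each of these is one bridge away from a map on the path. With path copying, that last step costs more than all the others (Corollary 1).

Our lower bounds concern iterated search itself. They do not rule out answering a particular geometric query by other means.

## 2 Related Work

Chazelle and Guibas [5] search $k$ static maps in $O(\log n+k)$ time. Mehlhorn and Näher [10] support insertions and deletions with query time $O(\log n+k\log\log n)$, by overwriting nodes. For that setting, with polylogarithmic updates and $k=O(\log n)$, Afshani [1] proves a pointer machine lower bound of $\Omega(\log n\sqrt{\log\log n})$. We know of no earlier study of the problem under path copying.

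The general persistence methods of Sarnak and Tarjan [13] and Driscoll et al. [6] improve on path copying by writing into old nodes. Pippenger [12] shows that forbidding such writes costs a logarithmic factor for an online problem on atomic symbols.

The closest work is that of Afshani and Cheng [2] on static fractional cascading over axis-aligned planar subdivisions. For paths of logarithmic length, they obtain $\Theta(\log^{3/2}n)$ on both trees and graphs. A sweep turns a path-copying structure into a structure for their hard instance. Hence their Lemma 4.2 already gives our tree lower bound for polylogarithmic updates and read-only queries, provided that values are atomic objects which a query must visit.

Our instance in Section 6 follows theirs. What is new there is the dynamic upper bound, and a lower bound for encoded bits and amortized time. Our graph lower bound exceeds their static upper bound when $u$ is polylogarithmic. They do not treat nested maps.

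Our lower bound framework uses the epochs of Fredman and Saks [7], and an encoding argument in the style of cell sampling [9]. The use of many simultaneous queries, and the structure behind Lemma 1, come from Pătraşcu's work on butterfly graphs [11]. Counting connected sets of records is standard for pointer machines [1, 4].

## 3 Preliminaries

**Notation.** Logarithms are binary and $n$ is sufficiently large. We write $H$ for entropy and $I$ for mutual information. For a string $x$, we write $x_{\le i}$ for its first $i$ symbols.

An *entry* is a key with a value. The *neighbors* of $y$ in a map are the entry with the largest key less than $y$ (the *predecessor*) and the entry with the smallest key at least $y$ (the *successor*). We describe only predecessor search, since a symmetric second structure finds successors.

**The Problem.** There are at most $n$ outer nodes and at most $n$ entries. An outer tree is binary and has height $h=O(\log n)$. An outer graph is undirected and has degree at most a constant $\Delta\ge8$. An update inserts an entry, deletes one, or changes a value.

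For arbitrary maps, an entry belongs to one map. For nested maps, keys are distinct and each entry has a *home* node. It belongs to the maps of its home and of all ancestors of its home, and it is counted once.

**Cost Model.** Memory is a sequence of *records*, addressed by serial number. A record holds data and at most $c=O(1)$ pointers to earlier records. It is never changed. Its address and contents together occupy at most $u$ bits. The latest record is the *root*.

An operation starts with its arguments and a pointer to the root. It may read any record to which it holds a pointer, and it may create records from the pointers it holds. Queries may create records too. The cost is the number of reads and creations.

Operations may use random coins, but their answers must always be correct. A structure has *update time* $u$ and *query time* $t$ if every sequence of $a$ updates and $b$ queries, starting from empty maps, has expected cost at most
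$$(n+a)u+bt,$$
including initialization.

In the lower bounds, all other computation is free. Our upper bounds use records of $O(1)$ words and bound the total running time of each operation. As usual, a word holds a key, a value or an address.

**Integer Keys.** For the upper bounds we may assume that keys are integers of $K=\Theta(\log n)$ bits. We use Willard's deterministic algorithm [16], which keeps up to $n$ items sorted in an array of size $O(n)$. It uses linear space, and $O(\log^2 n)$ worst-case time and moves per insertion or deletion.

Run this algorithm on all entries, storing its memory in a path-copied balanced tree, and use array positions as keys. An update deletes and reinserts the entries that moved. It thus becomes $O(\log^2 n)$ integer updates and $O(\log^3 n)$ further work. A balanced tree on the original keys translates $y$, in $O(\log n)$ time, into the first position holding a key at least $y$, or a position past the end if there is none.

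## 4 A Lower Bound Framework

All our lower bounds come from one argument. The records read by a batch of queries determine only a small fraction of the stored bits, and this fraction must include every bit that the batch asks for. Specifying such a set takes much information. However, a connected set of records can be specified with $O(1)$ bits per record, so the batch must read many records.

Old records cannot point to new ones. We can therefore apply the argument separately to the records of each age, and add the results.

Throughout the lower bounds, let
$$L=\lfloor\tfrac14\log n\rfloor,\qquad \kappa=\lceil4\log u\rceil,\qquad \lambda=2^\kappa\ge u^4 .$$
Note that $\kappa\le5\sqrt{\log n}$.

**Instances.** An *instance* fixes the outer tree or graph, the keys, and a distribution of queries. It has one-bit *registers*, each stored as the value of one or more entries. The registers are partitioned into *classes*. We require that changing one register from every class takes at most $\log n$ updates in total.

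A query *reveals* a register if its answer includes an entry of that register. This depends only on the query, because the keys are fixed.

A class $R$ is *$(N,\sigma)$-hard*, for $0<\sigma<1$, if the following holds for $N$ independent random queries. Let $S\subseteq R$ be any function of these queries that contains all registers of $R$ that they reveal. If $\Pr[|S|\le\sigma|R|]\ge1/2$, then
$$H(S)\ge NL/128 .$$

**Theorem 2.** *Let $m\ge1$, and let $W_0<W_1<\dots<W_m$ be positive integers. Suppose that for each $e=1,\dots,m$ an instance has an $(N_e,\sigma_e)$-hard class $R_e$ with*
$$N_e\ge\lambda W_{e-1},\qquad \sigma_eW_e\ge\lambda N_e,\qquad W_e\le|R_e| . \tag{1}$$
*The classes $R_e$ need not be distinct. Then every structure with update time $u$ has query time $t=\Omega(m\log n)$.*

*Proof.* Condition (1) implies $m\le\log n$. We may therefore assume $t\le\log^2n$, and so $t+1\le u$. The proof has five steps.

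1. **Operations.** Insert all entries, and then run $2n$ rounds. In each round, every register of every class $R$ is flipped independently with probability $1/|R|$, and then $u^2$ independent random queries are asked. The expected total cost is at most
$$(2n+2n\log n)u+2nu^2t\le2nu^2(t+1).$$
Index the coins of each operation by its round and by its entry or query number. Fix the coins so that this bound still holds. The structure is now deterministic.

2. **Epochs.** Choose a round $T$ uniformly from $n+1,\dots,2n$, and choose one of its queries uniformly. The expected cost of this query is at most $2(t+1)$. Let the *history* $F$ consist of its position and all earlier operations.

   Let $Y_e$ be the set of records created from the start of round $T-W_e+1$ until just before the chosen query. Each round lies in this window for at most $W_e$ values of $T$. Hence $\mathbb E|Y_e|\le2u^3W_e$.

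   Let $t_e$ be the expected number of records of $Y_e\setminus Y_{e-1}$ that the chosen query reads. Then
$$\sum_{e=1}^m t_e\le2(t+1)\le 2u. \tag{2}$$
Fix $e$, and write $R,N,W,\sigma$ for its parameters. We show that $t_e=\Omega(L)$.

3. **Batch.** Draw $N$ independent random queries, independently of $F$. Run each one separately in place of the chosen query, on the same version. Let $C$ be the set of records of $Y_e$ that at least one of them reads. By (1) and (2),
$$\mathbb E|C|\le\mathbb E|Y_{e-1}|+Nt_e\le N(1+t_e)\le3uN. \tag{3}$$
Let $\Pi$ consist of the root address and the addresses and contents of the records in $C$. Listing these with one continuation bit each gives
$$H(\Pi)\le(u+1)(\mathbb E|C|+1)\le8u^2N .$$

   Let the *past* $P$ consist of the chosen position and all operations through round $T-W$. It determines all records older than $Y_e$. Let $S$ be the set of registers in $R$ whose current values are the same in all outcomes with the given $(P,\Pi)$.

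   In any such outcome, a query of our batch would read the same records and return the same answer. That answer is correct in each of them. Thus $S$ contains every register of $R$ revealed by the batch.

4. **The set $S$ is small.** Let $X_z$ be the current value of register $z\in R$. Given $P$, these bits are independent. Each differs from its value after round $T-W$ with probability
$$p=\tfrac12\Bigl(1-(1-2/|R|)^W\Bigr).$$
Since $W\le|R|$, we have $W/(4|R|)\le p\le1/2$.

   The quantity $I(X_z;\Pi\mid P)$ is the expected relative entropy of the distribution of $X_z$ given $(P,\Pi)$, with respect to its distribution given $P$. When $z\in S$, the first distribution is a point mass, so the relative entropy is at least $\log\frac1{1-p}\ge p$. By conditional independence,
$$H(\Pi)\ge\sum_{z\in R}I(X_z;\Pi\mid P)\ge p\,\mathbb E|S|.$$
Using (1), we get
$$\mathbb E|S|\le\frac{32u^2N}{W}|R|\le\frac{32u^2}{\lambda}\sigma|R|\le\frac{\sigma|R|}4 .$$
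Apply Markov's inequality twice. With probability at least $1/2$ over $F$, we have $\Pr[|S|\le\sigma|R|\mid F]\ge1/2$. For fixed $F$, the set $S$ is a function of the batch. Hardness therefore gives
$$H(S\mid F)\ge NL/256 . \tag{4}$$

5. **The set $S$ has a short description.** A query reaches a record along pointers from the root, and pointers lead only to older records. So every record of $C$ is reachable from the root through records of $C$.

   Given $F$, we can describe $C$ by a depth-first traversal. One bit says whether $C$ is empty, and $c$ bits per visited record say which of its pointers lead into $C$. Since $F$ and $C$ determine $S$, inequality (3) gives
$$H(S\mid F)\le H(C\mid F)\le1+cN(1+t_e).$$

Comparing with (4), we obtain $t_e\ge L/(256c)-2$. Summing over $e$ in (2) proves the theorem. ∎

**Bit-Reversal Classes.** Both tree instances use a complete binary outer tree of height $L$, with nodes named by bit strings. A random query is a pair $(x,y)$ of independent uniform $L$-bit strings. It searches for $y$ along the path to leaf $x$.

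For $\ell\le L$, a *class of length $\ell$* has one register for each $z\in\{0,1\}^\ell$, with key $z0^{L-\ell}$. To *place* the class at depth $a\le\ell$, we store each register $z$ in the map of node $z_\ell z_{\ell-1}\cdots z_{\ell-a+1}$. At most one class is placed at each depth.

The node $x_{\le a}$ then holds exactly one key whose first $\ell-a$ bits agree with $y$. The strings with this prefix form an interval containing $y$, so that key is a neighbor of $y$. Hence the query reveals the register
$$\rho_a(x,y)=y_1\cdots y_{\ell-a}\;x_a\cdots x_1 .$$

**Lemma 1.** *Let $\delta\ge16$ and $d$ be integers with $d\delta\ge L/8$. Suppose a class of length $\ell$ is placed at depths that include $a_1<\dots<a_d$, where $a_1\ge\delta$ and $a_{i+1}-a_i\ge\delta$. Then the class is $(2^{\ell-\delta},2^{-\delta/4})$-hard.*

*Proof.* Let $N=2^{\ell-\delta}$, and let the queries $q_1,\dots,q_N$ and the set $S$ be as in the definition of hardness. Choose an independent uniform index $J$. Put $(x,y)=q_J$ and $z_i=\rho_{a_i}(x,y)$.

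The register $z_i$ is uniform and always lies in $S$. Therefore
$$I(z_i;S)\ge\ell-\mathbb E\log|S|\ge\delta/8 .$$
Split the bits of $z_i$ into the block $f_i=x_{a_i-\delta+1}\cdots x_{a_i}$ and the rest, $g_i=(y_{\le\ell-a_i},x_{\le a_i-\delta})$.

The variable $g_i$ is uniform on $N$ values. Given the batch, it has the empirical distribution of $N$ independent uniform samples, whose expected collision probability is at most $2/N$. Entropy is at least the negative logarithm of the collision probability. Jensen's inequality then gives $H(g_i\mid q_1,\dots,q_N)\ge\log N-1$. Hence $I(g_i;S)\le1$, and
$$I(f_i;S\mid g_i)\ge\delta/8-1\ge\delta/16 .$$

The block $f_i$ is independent of $(y,x_{\le a_i-\delta})$, and this pair determines $g_i$. It follows that
$$I(f_i;S\mid g_i)\le I(f_i;S\mid y,x_{\le a_i-\delta}).$$
The blocks $f_i$ are disjoint. By the chain rule, the right-hand sides sum to at most $I(q_J;S)$. Since the queries are independent and $q_J$ is independent of $J$,
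$$\frac{d\delta}{16}\le I(q_J;S)\le I(q_J;S\mid J)=\frac1N\sum_{j}I(q_j;S)\le\frac{H(S)}N .$$
The lemma follows from $d\delta\ge L/8$. ∎

## 5 Nested Maps

### 5.1 The Data Structure

We store each inner map as a compressed binary trie. Bridges join trie nodes that cover the same key interval. Every pointer then leads to a subset of the current entries, which limits what an update must copy.

Let $M_v[\alpha]$ be the set of entries of $M_v$ whose keys begin with the bit string $\alpha$. We define a pointer $\pi(v,\alpha)$ by the first applicable rule below.

- If $M_v[\alpha]$ is empty, it is null.
- If $|\alpha|<K$ and one of $M_v[\alpha0]$, $M_v[\alpha1]$ is empty, it equals the pointer for the other.
- Otherwise it points to a record of its own. The record stores the smallest and largest entries of $M_v[\alpha]$. It also stores the trie pointers $\pi(v,\alpha0)$ and $\pi(v,\alpha1)$ if $|\alpha|<K$, and a bridge $\pi(v',\alpha)$ for each child $v'$ of $v$.

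Node $v$ has at most $2|M_v|$ records, so the space is $O(n\log n)$.

From a non-null $\pi(v,\alpha)$, we can take two kinds of step in constant time. To extend $\alpha$ by one bit, compare bit $|\alpha|+1$ of the smallest and largest keys. If they differ, follow a trie pointer. Otherwise the result is the same pointer or null.

To move to a child $v'$, follow the bridge. The record belongs to an extension $\alpha'$ of $\alpha$ with $M_v[\alpha']=M_v[\alpha]$. Nesting gives $M_{v'}[\alpha']=M_{v'}[\alpha]$, so the stored bridge equals $\pi(v',\alpha)$.

**Updates.** Everything reachable from $\pi(v,\alpha)$ depends only on the entries of $M_v[\alpha]$. An update therefore affects only the pairs in which $v$ lies on the path to the entry's home and $\alpha$ is a prefix of its key. We walk over these $O(hK)$ pairs in the old version and collect the unchanged pointers next to them. We then apply the three rules, taking $v$ bottom-up and $\alpha$ from longest to shortest. This takes $O(\log^2n)$ time.

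**Answering Queries.** Let the query path be $v_0,v_1,\dots$. Call $(i,j)$ *good* if $M_{v_i}[y_{\le j}]$ contains a key less than $y$. The stored minimum tests this in constant time. Decreasing $i$ or $j$ preserves goodness, and $(i,K)$ is never good.

First discard the suffix of the path on which $(i,0)$ is not good, since those maps have no predecessor. For each remaining $i$, let $j_i$ be the largest $j$ for which $(i,j)$ is good. Then $j_0\ge j_1\ge\cdots$. Bit $j_i+1$ of $y$ must be $1$, and the predecessor in $M_{v_i}$ is the largest entry of $M_{v_i}[y_{\le j_i}0]$.

It remains to visit all the pairs $(i,j_i)$. We use the divide-and-conquer scheme familiar from monotone matrix searching [3]. The procedure $\text{Locate}(a,b,s,s')$ receives the pointer for $(a,s)$. It assumes that $s\le j_i\le s'$ for all $a\le i\le b$.

1. **Middle.** Let $i=\lfloor(a+b)/2\rfloor$. Follow bridges from $(a,s)$ to $(i,s)$. Then increase the second coordinate while the pair remains good. This finds $j_i$ and the predecessor in $M_{v_i}$.
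2. **Upper half.** If $a<i$, walk from $(a,s)$ to $(a,j_i)$ and call $\text{Locate}(a,i-1,j_i,s')$.
3. **Lower half.** If $i<b$, step from $(i,s)$ to $(i+1,s)$ and call $\text{Locate}(i+1,b,s,j_i)$.

The first call covers the remaining path, with $s=0$ and $s'=K$. Monotonicity of the $j_i$ preserves the assumption.

A call takes $O(1+(b-a)+(s'-s))$ time outside its recursive calls. On one level of the recursion, the intervals $[a,b]$ are disjoint and the lengths $s'-s$ sum to at most $K$. Each level thus costs $O(h+K)$. There are $O(\log\log n)$ levels, so the query time is $O(\log n\log\log n)$.

### 5.2 The Lower Bound

Take one class of length $L$, and give register $z$ the home leaf $z_L\cdots z_1$. This is the range tree of the bit-reversal point set. The class is placed at every depth, and a flip takes one update.

Let $m$ be the largest integer with $4^{m+1}\kappa\le L$. For $e=0,\dots,m$, set
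$$\delta_e=4^{m+1-e}\kappa,\qquad W_e=2^{L-\delta_e/2},\qquad N_e=2^{L-\delta_e},\qquad\sigma_e=2^{-\delta_e/4}.$$
Apply Lemma 1 to the depths $\delta_e,2\delta_e,\dots,\lfloor L/\delta_e\rfloor\delta_e$. It shows that the class is $(N_e,\sigma_e)$-hard. For $e\ge1$ we have $\delta_{e-1}=4\delta_e$ and $\delta_e\ge4\kappa$, so
$$N_e/W_{e-1}=2^{\delta_e}\ge\lambda,\qquad\sigma_eW_e/N_e=2^{\delta_e/4}\ge\lambda,\qquad W_e\le2^L .$$
Thus (1) holds. Since $\kappa\le5\sqrt{\log n}$, we have $m=\Omega(\log\log n)$. Theorem 2 gives $t=\Omega(\log n\log\log n)$, which completes the first part of Theorem 1.

## 6 Arbitrary Maps on a Tree

### 6.1 The Data Structure

Without nesting, the prefix lengths $j_i$ need not be monotone. We find each of them to within about $\sqrt K$ by scanning the whole path that many times. We then finish each search separately. The choice of digit size is the one used in Willard's fast tries [15].

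Let $D=\lceil\sqrt K\rceil$, and write each key as $D$ digits of $D$ bits. For a string $\alpha$ of fewer than $D$ digits, we use the following structures.

- For each node $v$, a balanced search tree $B(\alpha,v)$ contains every digit $\beta$ such that some key of $M_v$ begins with $\alpha\beta$. The value of $\beta$ is the largest such entry. The tree is augmented with its smallest digit, and it has height $O(D)$.
- A copy $T(\alpha)$ of the outer tree stores $B(\alpha,v)$ at node $v$. Subtrees that store nothing are omitted.

The nonempty trees $T(\alpha)$ hang from a binary trie on the bits of $\alpha$.

**Answering Queries.** Walk down the trie along $y$. At each of the $D$ prefixes $\alpha$, walk along the query path in $T(\alpha)$. For each node $v$ on the path, remember the last tree $B(\alpha,v)$ whose smallest digit is less than the digit of $y$ following $\alpha$. If there is none, $M_v$ has no predecessor of $y$.

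Finally, search each remembered tree for the largest digit below that digit of $y$, and return its value. This is correct because, among keys less than $y$, a longer common prefix with $y$ means a larger key.

The trie walk costs $O(D^2)$. The scans and the final searches each cost $O((h+1)D)$. The total is
$$O(\log n+h\sqrt{\log n}). \tag{5}$$

**Updates.** To update a key in $M_v$, process its prefixes from longest to shortest. At the longest prefix, we update the entry itself. At a shorter prefix $\alpha$ with next digit $\beta$, the value of $\beta$ becomes the last value in $B(\alpha\beta,v)$. If that tree is empty, we remove $\beta$.

Each prefix requires copying one path in $B(\alpha,v)$ and one in $T(\alpha)$. Together with the trie path, the cost is again (5). Both bounds hold for outer trees of any constant degree.

**Space.** So far each entry accounts for $O(\log^{3/2}n)$ records. To obtain linear space, cut each map into buckets of consecutive entries, stored as balanced trees. A bucket has $\Theta(\log^2n)$ entries, except that a map with only one bucket may be smaller. The first bucket of $M_v$ hangs from $v$ in the outer tree. Every other bucket is stored in the structure above as a single value, keyed by its smallest key.

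A query finds the relevant buckets and spends $O(\log\log n)$ further time per map. An update changes $O(1)$ buckets, splitting or joining them when needed. So (5) still holds. The structure above now has $O(n/\log^2n)$ entries, and the total space is $O(n)$.

### 6.2 The Lower Bound

Here each epoch has its own class. Set
$$\delta=\lceil20\sqrt{\log n}\rceil\ge4\kappa,\qquad m=\lfloor L/(4\delta)\rfloor,\qquad\ell_e=L-2\delta(m-e)\quad(0\le e\le m).$$
For $e=1,\dots,m$, place a class $R_e$ of length $\ell_e$ at the depths
$$e+\delta,\ e+2\delta,\ \dots,\ e+m\delta .$$
These depths are at most $L/2\le\ell_e$. Different classes use different depths, because $m<\delta$. Changing one register from every class takes $m^2\le L$ updates, and there are at most $L2^L\le n$ entries.

Let $W_e=2^{\ell_e}$, $N_e=2^{\ell_e-\delta}$ and $\sigma_e=2^{-\delta/4}$. Since $m\delta\ge L/8$, Lemma 1 shows that $R_e$ is $(N_e,\sigma_e)$-hard. Also,
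$$N_e/W_{e-1}=2^\delta\ge\lambda,\qquad\sigma_eW_e/N_e=2^{3\delta/4}\ge\lambda,\qquad W_e=|R_e| .$$
Theorem 2 gives $t=\Omega(m\log n)=\Omega(\log^{3/2}n)$. With (5), this proves the second part of Theorem 1.

### 6.3 Maps Hanging Off a Search Path

A node *hangs off* a root-to-leaf path if its parent is on the path and it is not. These nodes supply the maps that a range query searches. Although a range tree is nested, their maps can be unrelated.

**Corollary 1.** *Under the assumptions of Theorem 1, the optimal time to find the neighbors of a key in all maps hanging off a root-to-leaf path of a range tree is $\Theta(\log^{3/2}n)$.*

*Proof.* For the upper bound, give every node a copy of its sibling's map and apply Section 6.1. There are $O(n\log n)$ entries, and an update to the range tree becomes $O(\log n)$ updates.

For the lower bound, we embed the instance of Section 6.2 in a complete tree of height $3L+1$, which has at most $n$ nodes. For $v=v_1\cdots v_a$, let $\phi(v)=0v_10v_2\cdots0v_a$. The subtrees rooted at the nodes $\phi(v)1$ are disjoint, and each has at least $2^L$ leaves. Give the entries of $M_v$ distinct home leaves below $\phi(v)1$.

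Make the keys distinct by appending a fixed-length name of $v$, and append zeros to the query key. Fill all unused leaves with entries of larger keys, whose values never change.

Replace the query path to $x$ by the path to $\phi(x)0\cdots0$. For each prefix $v$ of $x$, the node $\phi(v)1$ hangs off this path. The new query therefore reveals every register that the old one revealed. All classes remain hard, and the proof of Theorem 2 applies unchanged. ∎

## 7 Arbitrary Maps on a Graph

### 7.1 The Data Structure

As in [2], we prepare for all short walks and cut the query into pieces. Let
$$r=\left\lfloor\frac{\log u}{5\log\Delta}\right\rfloor\le\sqrt{\log n}.$$
For each vertex $s$, form the tree of walks of at most $r$ steps from $s$. A walk carries a copy of the map at its last vertex. Store this tree as in Section 6.1, without buckets. A balanced tree indexed by $s$ holds these structures and the adjacency lists.

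**Answering Queries.** Cut the query walk into $O(\log n/r)$ pieces of at most $r$ steps. By (5), each piece costs $O(\log n)$, including the time to find its structure. The total is $O(\log^2n/\log u)$.

**Updates.** A map has $O(\Delta^r)=O(u^{1/5})$ copies, which we find by enumerating the walks that end at its vertex. Each copy is updated in $O(\log n)$ time. For general ordered keys, the total is $O(u^{1/5}\log^3n)=o(u)$. Each entry accounts for $O(u)$ records.

### 7.2 The Lower Bound

We use two facts about expanders [8, Theorems 8.2 and 3.6].

- For every integer $k$, there is an 8-regular multigraph on $k^2$ vertices whose nontrivial normalized eigenvalues have absolute value at most $\mu=5\sqrt2/8<0.9$.
- In this graph, a random walk of $L$ steps from a uniform vertex stays inside a given set of density $\beta$ with probability at most $(\beta+\mu)^L$.

Take $k=\lfloor\sqrt n\rfloor$. Give each vertex one entry holding its own register, and let all registers form one class $R$. A query is a random walk of $L$ steps. It reveals the register of every vertex that it visits.

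The class is $(N,1/20)$-hard for every $N$. Indeed, let $A$ be a fixed set with $|A|\le|R|/20$. The event $S=A$ requires all $N$ walks to stay in $A$, so it has probability at most $0.95^{NL}\le2^{-NL/14}$. If such sets carry at least half of the probability, then $H(S)\ge NL/28$.

Set $W_e=(20\lambda^2)^e$, $N_e=\lambda W_{e-1}$ and $\sigma_e=1/20$. Let $m$ be the largest integer with $W_m\le|R|$. Then (1) holds and $m=\Omega(\log n/\log u)$. Theorem 2 gives $t=\Omega(\log^2n/\log u)$, which completes the proof of Theorem 1. ∎

## 8 Conclusion

We have determined the query cost of fractional cascading for always-correct pointer structures that never overwrite. With a fixed outer tree or graph, paths of logarithmic length, and sufficiently large polylogarithmic update time, the constant cost per map becomes $\Theta(\log\log n)$ for nested maps, $\Theta(\sqrt{\log n})$ on a tree, and $\Theta(\log n/\log\log n)$ on a graph.

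We have not determined the smallest update times that allow these query times. Our upper bounds also need one total order on all keys. They therefore cover horizontal segments, and leave open the general non-crossing segments of [14].
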